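# Exact Gaussian Models Using Cascades of About $\sqrt n+D$ Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade of tree decompositions generates a Gaussian vector by passing white noise through several tree models in series. Tafaghodi Khajavi and Kuh introduced it for distributed estimation and showed that $n-1$ star-shaped trees reproduce any covariance matrix. We ask how many trees are needed when the model is sparse and every tree must lie in the graph of the model.

For graphs of bounded degree, we determine the worst case up to logarithmic factors. Every Gaussian graphical model on a connected graph with $n$ nodes and diameter $D$ is exactly a cascade of $O(\sqrt n\log n+D)$ trees of that graph. No hidden variables are used, and nothing is assumed about conditioning or walk-summability. Some models need $\Omega(\sqrt{n/\log n}+D)$ trees. The upper bound also gives exact sampling and exact computation of means in $O(\sqrt n\log n+D)$ rounds of scalar messages between neighbors, with precomputed coefficients. If the trees may use arbitrary edges, $O(\sqrt n)$ of them suffice.

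## I. Introduction

A Gaussian model on a tree can be sampled and solved exactly by local messages. On a graph with loops this is lost, and Gaussian belief propagation is guaranteed to converge only under conditions such as walk-summability [3]. Replacing the model by its Chow–Liu tree [2] restores tractability at the expense of accuracy.

Several exact methods use trees or sparsity. Conjugate gradients preconditioned by an embedded tree [4] need a number of tree sweeps governed by the rank of the discarded couplings. Feedback message passing [5] needs a number governed by the size of a feedback vertex set. Both quantities are of order $n$ on grids and expanders. Sparse Cholesky factorization is efficient on graphs with small separators, but some sparse graphs have quadratic fill in every ordering [6].

Tafaghodi Khajavi and Kuh [1] proposed composing the Cholesky factors of several tree models. They gave a greedy algorithm whose Kullback–Leibler (KL) divergence decreases at each stage, and they proved that $n-1$ stars bring it to zero. Their aim was cheap distributed computation. The star construction does not achieve that aim, because it has a quadratic number of coefficients and links every pair of nodes. What the framework needs is an exact cascade that is short and uses only links that already exist.

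This paper finds the worst-case length of such a cascade for graphs of bounded degree.

- Every model is exactly a cascade of $O(\sqrt n\log n+D)$ trees of its own graph (Theorem 6). With unrestricted edges, $O(\sqrt n)$ trees suffice (Corollary 7).
- On the $\sqrt n\times\sqrt n$ torus there is a model for which every cascade of at most $\sqrt n/16$ trees of the torus has KL divergence at least $\sqrt n/10$ (Theorem 8).
- Even when the diameter is logarithmic, an exact cascade can require $\Omega(\sqrt{n/\log n})$ trees of the graph (Theorem 9).

The closest earlier technique is that of Eberly, Giesbrecht, Giorgi, Storjohann and Villard [7]. They factor the inverse of a sparse matrix through block Krylov and block Hankel matrices, so that it can be applied in about $n^{3/2}$ operations. We use their projection theorem, and the balance at block size $\sqrt n$ is theirs. Their factorization uses additional memory and nonlocal operations. A cascade must produce a square root of the inverse, keep exactly one variable per node, be invertible at every stage, and respect the graph.

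The quantity $\sqrt n+D$ is familiar in distributed computing [9]. Forster et al. [8] solve Laplacian systems to accuracy $\epsilon$ in $n^{o(1)}(\sqrt n+D)\log(1/\epsilon)$ rounds, with short messages and no preprocessing. Our result is exact and covers all positive definite matrices on the graph, but it uses real-valued messages and centrally computed coefficients. The graph in Theorem 9 and its moving cut are adapted from [9]. Graph covers, which we use in Theorem 8, were applied to Gaussian message passing in [11].

*Distributed state estimation.* The motivating application in [1] is a power grid in which the model is fixed and measurements keep arriving. Each estimate has the form $J^{-1}h$, where $J$ is the posterior precision matrix and $h$ depends on the measurements. Suppose $J$ couples only nodes within a bounded number of hops in a connected network of bounded degree. Then Corollary 7 gives one fixed schedule of $O(\sqrt n\log n+D)$ rounds that returns the exact estimate for every $h$.

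Section II defines tree transformations and rounds. Section III states the main theorem and reduces it to well-connected graphs. Section IV gives the construction for those graphs. Section V presents the lower bounds, and Section VI concludes.

*Notation.* Calligraphic letters denote sets, and $x_{\mathcal A}$ is the restriction of $x$ to $\mathcal A$. The graph $H^r$ joins nodes at distance at most $r$ in $H$. The degree bound $d$ is fixed, and constants in $O(\cdot)$ depend only on $d$. We write $\mathrm{KL}(\Sigma\|\widetilde\Sigma)$ for the divergence, in nats, between centered Gaussians with these covariances.

## II. Gaussian Tree Transformations on a Graph

### A. Cascades of trees

Let $G$ be a connected graph on a set $\mathcal V$ of $n\ge2$ nodes. A positive definite matrix $\Sigma$ is a *model on $G$* if $J=\Sigma^{-1}$ satisfies $J_{uv}=0$ for all distinct nonadjacent $u,v$.

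**Definition 1.** Choose a spanning forest of $G$ and a root in each component. A *tree transformation on $G$* is a matrix $C=Q^{-1}$, where $Q$ has positive diagonal and its other nonzero entries lie at positions $(v,\mathrm{parent}(v))$. ∎

Then $CC^T$ is a tree-structured covariance matrix, and $C$ is its Cholesky factor in an order that puts parents first. As in [1], a tree may be disconnected, in which case its components are ordered separately.

**Definition 2.** A *cascade of $l$ trees of $G$* is a covariance matrix $(C_1\cdots C_l)(C_1\cdots C_l)^T$ in which each $C_i$ is a tree transformation on $G$. The least $l$ for which $\Sigma$ is such a cascade is denoted $\tau_G(\Sigma)$. ∎

**Remark:** The coefficients of each stage are free. They need not be fitted to the current residual covariance, as they are in the algorithms of [1].

### B. Message passing as a transformation

**Definition 3.** A *round* on a graph $H$ is an invertible matrix that is block diagonal with respect to a partition of the nodes into single nodes and edges of $H$. The *cost* $\rho_H(M)$ is the least number of rounds whose product is $M$. ∎

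In a round, each node exchanges its value with at most one neighbor and keeps a linear combination. Cost is subadditive under products and unchanged by inversion or transposition. Operations on disjoint subgraphs run in parallel.

For disjoint node sets $\mathcal A,\mathcal B$, the map $x_{\mathcal B}\mathrel{+}=\Gamma x_{\mathcal A}$ is called a *shear*. Composing shears from $\mathcal A$ to $\mathcal B$ adds their matrices.

**Lemma 1.** $\tau_G(MM^T)\le3\rho_G(M)$.

*Proof.* An invertible $2\times2$ matrix is a product of three triangular ones. Hence a round is a product of three matrices $CS$, where $C$ is a tree transformation on a matching and $S$ is a diagonal sign matrix. Conjugation by $S$ preserves tree transformations. All the signs can therefore be moved to the right end of $M$, where they cancel in $MM^T$. ∎

A *line* is a list of distinct nodes in which consecutive nodes are at distance at most 9. By Sekanina's theorem [12], the nodes of any connected graph can be listed with consecutive distances at most 3.

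**Lemma 2.** Let $H$ be connected, with degree at most $d$.

(a) For fixed $r$, a round on $H^r$ costs $O(1)$ on $H$. So does a shear whose nonzero entries join nodes at distance at most $r$.

(b) Given disjoint lines with at most $p$ nodes each, arbitrary invertible matrices can be applied to all of them at total cost $O(p)$. There is also a permutation of cost $O(1)$, called the *conveyor*, that acts on each line as a single cycle.

(c) If a shear with matrix $\Gamma$ has cost $\rho$, then the shear with any submatrix of $\Gamma$, on the corresponding nodes, has cost $O(\rho+1)$.

*Proof.* (a) Join each matched pair by a path of length at most $r$. Each path meets $O(1)$ others, so the paths split into $O(1)$ classes of disjoint paths. For each class, swap values along the paths, apply the $2\times2$ blocks, and swap back. A shear of the stated kind splits into $O(1)$ matchings of $H^r$.

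(b) By the singular value decomposition, it suffices to treat orthogonal matrices. Eliminate entry $(i,j)$, $i>j$, by rotating rows $i-1$ and $i$ at step $p-i+2j-1$, as in [13]. Simultaneous rotations are disjoint, and after at most $2p$ steps the matrix is diagonal. For the conveyor, swap positions $(1,2),(3,4),\dots$ and then $(2,3),(4,5),\dots$. Each transposition merges two cycles, so the product is a single cycle. In both cases, apply (a).

(c) Conjugation by a diagonal matrix replaces $\Gamma$ by $\Lambda_1\Gamma\Lambda_2$, for any invertible diagonal $\Lambda_1,\Lambda_2$. A coordinate projection is a difference of two invertible diagonal matrices, so four such shears suffice. ∎

## III. The Exact Cascade Principle

We decouple a small set of nodes so that the model splits into parts in which data can be permuted quickly. The first lemma pays for the decoupling.

**Lemma 3.** Let $G$ have degree at most $d$ and diameter $D$. An invertible matrix $M$ that agrees with the identity outside a set $\mathcal R$ of $r\ge1$ columns has $\rho_G(M)=O(r+D)$.

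*Proof.* In a breadth-first search tree, take a lowest node $a$ whose subtree $\mathcal A$ has at least $r$ nodes. Then $p=|\mathcal A|\le dr$. If $\mathcal A=\mathcal V$, use Lemma 2(b). Otherwise let $\mathcal B=\mathcal V\setminus\mathcal A$, and root the tree on $\mathcal B\cup\{a\}$ at $a$. Its depth is at most $2D$.

We first show that every shear $x_{\mathcal B}\mathrel{+}=\Gamma x_{\mathcal A}$ costs $O(p+D)$. A conveyor on $\mathcal A$ brings its values $y_1,\dots,y_p$ to $a$ in turn, with $y_t$ present at time $2t+1$, and finally restores them. Each node $v\in\mathcal B$ of depth $j$ performs

$$x_v\mathrel{+}=\alpha_v(t)\,x_{\mathrm{parent}(v)}\qquad\text{at time }2t+j,\quad 1\le t\le p .$$

Nodes active at the same time have depths of equal parity. Each time step therefore costs $O(1)$ by Lemma 2(a).

The whole run maps $x_{\mathcal B}$ to $\Psi x_{\mathcal B}+\Gamma^\alpha y$, where $\Psi$ is the same run with the updates at depth 1 omitted. Preceding the run by $\Psi^{-1}$ gives the shear with matrix $\Gamma^\alpha$ at cost $O(p+D)$. Row $v$ of $\Gamma^\alpha$ is $\gamma_v(p)$, where

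$$\gamma_a(t)=e_t^T,\qquad \gamma_v(t)=\sum_{t'\le t}\alpha_v(t')\,\gamma_{\mathrm{parent}(v)}(t').$$

Suppose that the parent's $p$ vectors form a basis, and require all $\alpha_v(t)\ne0$. Then $\gamma_v(1),\dots,\gamma_v(p)$ form a basis, and $\gamma_v(p)$ can be any vector outside $p$ hyperplanes. Every vector is a sum of two vectors that avoid finitely many given hyperplanes. Working down the tree, we can therefore choose two runs with $\Gamma^\alpha+\Gamma^{\alpha'}=\Gamma$.

By transposition, shears from $\mathcal B$ to $\mathcal A$ also cost $O(p+D)$. Three shears exchange, up to sign, the values on $\mathcal R\setminus\mathcal A$ with values on $\mathcal A\setminus\mathcal R$. After conjugation by this exchange, $M$ agrees with the identity outside the columns in $\mathcal A$. It is then a shear from $\mathcal A$ to $\mathcal B$ followed by an invertible matrix on $\mathcal A$, and the latter costs $O(p)$. ∎

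A graph has *expansion at least $\beta$* if every set $\mathcal S$ of at most half its nodes has at least $\beta|\mathcal S|$ outgoing edges.

**Lemma 4.** On a graph with $N\ge2$ nodes, degree at most $d$ and expansion at least $\beta>0$, every permutation matrix costs $O(\beta^{-1}\log N)$.

*Proof.* See Appendix A. ∎

Routing by matchings is studied in [14], [15]. We need a bound linear in $1/\beta$, and we derive it from the packet routing theorems of [16], [17].

**Theorem 5 (Models on well-connected graphs).** Let $H$ be connected, with degree at most $d$ and $N\le k^2$ nodes, where $k$ is a positive integer. Let $H'\supseteq H$ be any graph on the same nodes in which every permutation costs at most $T$. Then every model on $H$ equals $MM^T$ for some $M$ with $\rho_{H'}(M)=O(T+k)$.

*Proof.* See Section IV. ∎

**Theorem 6 (Exact cascade).** Let $G$ be connected, with $n$ nodes, degree at most $d$ and diameter $D$. Every model $\Sigma$ on $G$ equals $MM^T$ for some $M$ with $\rho_G(M)=O(\sqrt n\log n+D)$. In particular,

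$$\tau_G(\Sigma)=O(\sqrt n\log n+D).$$

*Proof.* We use the standard decomposition into expanders [18], with $\beta=n^{-1/2}$. Begin with the single part $\mathcal V$. Whenever a part has a subset $\mathcal S$ of at most half its size with fewer than $\beta|\mathcal S|$ edges to the rest of the part, split off $\mathcal S$ and charge the cut edges to its nodes. Each node is charged at most $\log_2n$ times, by at most $\beta$ each time. Thus at most $\sqrt n\log_2n$ edges are cut. Every final part induces a connected graph of expansion at least $\beta$.

Let $\mathcal R$ be the set of endpoints of cut edges, and let $\mathcal C=\mathcal V\setminus\mathcal R$. Put $J'=I_{\mathcal R}\oplus J_{\mathcal{CC}}$. Gaussian conditioning gives $\Sigma=M_{\mathcal R}J'^{-1}M_{\mathcal R}^T$, where $M_{\mathcal R}$ performs

$$x_{\mathcal R}\leftarrow\Sigma_{\mathcal{RR}}^{1/2}x_{\mathcal R},\qquad\text{then}\qquad x_{\mathcal C}\mathrel{-}=J_{\mathcal{CC}}^{-1}J_{\mathcal{CR}}\,x_{\mathcal R}.$$

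By Lemma 3, $M_{\mathcal R}$ costs $O(\sqrt n\log n+D)$.

The matrix $J'^{-1}$ is a direct sum of models on the parts. Apply Theorem 5 to all parts in parallel, with $H'=H$ and $k=\lceil\sqrt n\rceil$. Lemma 4 allows $T=O(\sqrt n\log n)$. This proves the bound on $\rho_G(M)$, and Lemma 1 gives the bound on $\tau_G$. ∎

**Corollary 7.** Let $G$ and $\Sigma=J^{-1}$ be as in Theorem 6.

(a) A fixed schedule of $O(\sqrt n\log n+D)$ rounds on $G$ turns independent standard normal variables into an exact sample of the model. Another such schedule maps every $h$ to $J^{-1}h$. The same holds for models on $G^r$, for fixed $r$.

(b) If trees may join arbitrary nodes, then $\Sigma$ is a cascade of $O(\sqrt n)$ trees.

*Proof.* For (a), apply $M$ and $MM^T$, using Lemma 2(a) in the case of $G^r$. For (b), take $H=G$ and $H'$ complete in Theorem 5. Every permutation is a product of two involutions, so $T=2$. ∎

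## IV. Algorithm

### A. Construction for Theorem 5

We change variables locally so that the precision matrix becomes $I-U$, where $U$ has constant cost. Running $U$ for $O(k)$ steps then gives access to its eigenvectors. Finally we rescale the eigenvector coordinates, borrowing some nodes as work space and restoring their values afterwards.

**Step 1: Work space.** Let $\mathcal Z$ be a maximal independent set of $H$ and $\mathcal Y$ its complement. Assign to each $y\in\mathcal Y$ a neighbor $\zeta(y)\in\mathcal Z$. Then $|\mathcal Y|\le d|\mathcal Z|$. If $|\mathcal Z|<k$ or $N<3$, then $N=O(k)$ and Lemma 2(b) proves the theorem. We assume otherwise.

Write $x$ for the values on $\mathcal Y$ and $z$ for those on $\mathcal Z$. The block $J_{\mathcal{ZZ}}$ is diagonal. Hence

$$S=J_{\mathcal{YY}}-J_{\mathcal{YZ}}J_{\mathcal{ZZ}}^{-1}J_{\mathcal{ZY}}$$

couples only nodes within distance 2. The map $z\leftarrow J_{\mathcal{ZZ}}^{-1/2}z-J_{\mathcal{ZZ}}^{-1}J_{\mathcal{ZY}}x$ costs $O(1)$ and takes covariance $S^{-1}\oplus I$ to $\Sigma$. It remains to apply a square root of $S^{-1}$ to $x$ while leaving $z$ unchanged.

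The set $\mathcal Z$ induces a connected subgraph of $H^3$, so it can be put on a line. Cut this line into intervals $\mathcal Z_1,\dots,\mathcal Z_s$ with sizes between $k$ and $2k$. Set $\mathcal Y_a=\zeta^{-1}(\mathcal Z_a)$ and $q=2dk$. Then

$$s\le k,\qquad|\mathcal Y_a|\le q,\qquad qs\le2dN.$$

Number each $\mathcal Z_a$ by $0,\dots,|\mathcal Z_a|-1$ so that the conveyor moves the value at position $i$ to position $i-1$, modulo $|\mathcal Z_a|$. Let $\nu(y)<2k$ be the position of $\zeta(y)$.

**Step 2: Diagonal scaling.** We claim that there is a positive diagonal matrix $\Lambda$ such that, with $B=\Lambda S\Lambda$,

$$\operatorname{span}\{B^j\mathbf 1_{\mathcal Y_a}:0\le j<q,\ 1\le a\le s\}=\mathbb R^{\mathcal Y}.\tag{1}$$

For this step only, pad each $\mathcal Y_a$ to size $q$ with dummy indices and extend $S$ by an identity block. Order the indices in $q$ blocks, the $j$th containing the $j$th element of each $\mathcal Y_a$. Put $\Lambda=\operatorname{diag}(\delta_1I_s,\dots,\delta_qI_s)$ and $E=[I_s\ \cdots\ I_s]^T$.

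Theorem 2.1 of [7] states that $\det[E,BE,\dots,B^{q-1}E]$ is a nonzero polynomial in the $\delta_j$ whenever the leading $js\times js$ minors of $S$ are nonzero. Its proof is an induction on $q$: setting $\delta_q=0$ gives, up to sign, the determinant for $q-1$ times a leading minor of $B$. The hypothesis holds because $S$ is positive definite. Choose positive $\delta_j$ at which the polynomial is nonzero, and delete the dummy coordinates. This proves (1).

**Step 3: An operator of constant cost.** We use a splitting of the kind found in symmetric overrelaxation [19]. Color $\mathcal Y$ with $O(1)$ colors so that nodes coupled by $B$ have different colors, and order the nodes by color. Write $B=L+L^T$ with $L$ lower triangular.

For small $\eta>0$, each of $P_\pm=I\pm\eta L$ is a product of an invertible diagonal matrix and $O(1)$ shears covered by Lemma 2(a). Therefore

$$U=P_+^{-1}P_-P_-^TP_+^{-T}$$

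is symmetric and costs $O(1)$. Since $P_+P_+^T-P_-P_-^T=2\eta B$, we have

$$I-U=2\eta\,P_+^{-1}BP_+^{-T}.\tag{2}$$

Thus $I-U$ is positive definite, and $S^{-1}=M_1M_1^T$ for

$$M_1=\sqrt{2\eta}\,\Lambda P_+^{-T}(I-U)^{-1/2}.\tag{3}$$

Only the last factor remains to be implemented. Define

$$v_a=\sum_{y\in\mathcal Y_a}U^{\nu(y)}e_y .$$

As $\eta\to0$, equation (2) gives $(I-U)/(2\eta)\to B$ and $v_a\to\mathbf 1_{\mathcal Y_a}$. By (1), the vectors $((I-U)/(2\eta))^jv_a$ with $j<q$ span $\mathbb R^{\mathcal Y}$ for small $\eta$. Fix such an $\eta$. An affine change of variable preserves the polynomials of degree less than $q$, so

$$\operatorname{span}\{U^jv_a:0\le j<q,\ 1\le a\le s\}=\mathbb R^{\mathcal Y}.\tag{4}$$

**Step 4: Cheap matrices.** Let $b=\lfloor N/3\rfloor$. Call a matrix with $O(N)$ rows and columns *cheap* if each of its submatrices with at most $b$ rows and at most $b$ columns can be applied as a shear at cost $O(T+k)$. The placement of the two disjoint node sets does not matter, since permutations cost at most $T$. We use the following facts a bounded number of times.

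(i) Transposes and submatrices of cheap matrices are cheap. A shear with a cheap matrix costs $O(T+k)$, because it splits into $O(1)$ shears of the permitted size.

(ii) A product of two cheap matrices is cheap. After splitting the inner index into $O(1)$ groups, it suffices to treat $\Gamma_2\Gamma_1$ with all dimensions at most $b$. On three disjoint node sets, perform

$$x_3\mathrel{-}=\Gamma_2x_2,\qquad x_2\mathrel{+}=\Gamma_1x_1,\qquad x_3\mathrel{+}=\Gamma_2x_2,\qquad x_2\mathrel{-}=\Gamma_1x_1.$$

The net effect is $x_3\mathrel{+}=\Gamma_2\Gamma_1x_1$. This is the commutator identity used by Ben-Or and Cleve [10].

(iii) A matrix with $O(N)$ rows and columns is cheap if, up to row and column order, it is block diagonal with at most $2q$ rows and $2q$ columns per block. Its submatrices have the same form. Place the inputs and outputs of each block of a submatrix consecutively on a line through $H$, and use Lemma 2(b).

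**Step 5: The Krylov matrix is cheap.** Let $K$ have columns $U^jv_a$, for $1\le a\le s$ and $0\le j<2q$. Split the range of $j$ into $4d$ windows of length $k$. By Lemma 2(c), it suffices to implement, for each window $\mathcal W$, the shear

$$x\mathrel{+}=\sum_a\sum_{j\in\mathcal W}c_{a,j}U^jv_a\tag{5}$$

at cost $O(k)$, with the inputs $c_{a,j}$ stored at nodes of $\mathcal Z$.

Put $t_0=2q+2k$, and first apply $U^{-t_0}$ to $x$. Then run steps $t=t_0-1,\dots,0$. During step $t$, the value $c_{a,j}$ sits at position $t-j$ of $\mathcal Z_a$, modulo $|\mathcal Z_a|$. These positions are distinct for $j\in\mathcal W$, and one conveyor move between steps maintains the arrangement.

In step $t$, apply $U$ to $x$, and then perform

$$x_y\mathrel{+}=c_{a,\,t-\nu(y)}\qquad\text{for all }a\text{ and }y\in\mathcal Y_a\text{ with }t-\nu(y)\in\mathcal W.$$

The required value sits at the neighbor $\zeta(y)$, so the step costs $O(1)$. A contribution made in step $t$ is later multiplied by $U^t$. The total contribution of $c_{a,j}$ is therefore

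$$c_{a,j}\sum_{y\in\mathcal Y_a}U^{j+\nu(y)}e_y=c_{a,j}U^jv_a .$$

Undoing the conveyor moves completes (5).

**Step 6: The eigenvector matrix is cheap.** Let $\Phi$ have as columns an orthonormal eigenbasis $\phi_i$ of $U$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. By (4), no eigenvector is orthogonal to all the $v_a$. Every eigenvalue therefore has multiplicity at most $s$.

Divide the indices $i$ into their $s$ residue classes modulo $s$. Each class has at most $q$ members, and their eigenvalues are distinct. Let $w_a$ be the sum of the eigenvectors in class $a$. By (4), there are polynomials $g_{a'a}$ of degree less than $q$ with

$$w_a=\sum_{a'}g_{a'a}(U)\,v_{a'} .$$

Given a coefficient vector $\xi$, let $p_a$ be the interpolating polynomial of least degree with $p_a(\lambda_i)=\xi_i$ for all $i$ in class $a$. Take $p_a=0$ if the class is empty. Then

$$\Phi\xi=\sum_ap_a(U)w_a=\sum_{a'}r_{a'}(U)v_{a'},\qquad r_{a'}=\sum_ag_{a'a}p_a,\qquad\deg r_{a'}<2q .$$

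Fix $2q$ distinct real points $\mu$. The coefficients of the $r_{a'}$ are obtained from $\xi$ by three linear maps.

- $F_1$ computes the values $p_a(\mu)$. It has one block per class, with $2q$ rows and at most $q$ columns.
- $F_2$ computes $r_{a'}(\mu)=\sum_ag_{a'a}(\mu)p_a(\mu)$. It has one $s\times s$ block per point.
- $F_3$ interpolates each $r_{a'}$ from its values. It has $s$ blocks of size $2q\times2q$.

Thus $\Phi=KF_3F_2F_1$. All dimensions are at most $2qs=O(N)$, so $\Phi$ is cheap by Steps 4 and 5.

**Step 7: Rescaling the eigenvector coordinates.** Split the columns of $\Phi$ into at most $d$ groups of at most $|\mathcal Z|$ columns. Let $\Phi_*$ be one group, and let $z_*$ be the values at equally many nodes of $\mathcal Z$. The shears

$$z_*\mathrel{+}=\Phi_*^Tx,\qquad x\mathrel{-}=\Phi_*z_*,\qquad z_*\mathrel{+}=\Phi_*^Tx\tag{6}$$

cost $O(T+k)$. They replace the pair $(\Phi_*^Tx,\,z_*)$ by $(-z_*,\,\Phi_*^Tx)$ and fix the part of $x$ orthogonal to $\Phi_*$.

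Each coordinate $\phi_i^Tx$ of the group now occupies a single node. Multiply it by $(1-\lambda_i)^{-1/2}$, and undo (6). This restores $z_*$ and rescales exactly those eigenvector coordinates. Doing so for every group applies $(I-U)^{-1/2}$ to $x$ at cost $O(T+k)$. Together with (3) and Step 1, this proves Theorem 5. ∎

---

**Exact Cascade Algorithm**

- Split $G$ into parts of expansion at least $n^{-1/2}$, and form $\mathcal R$ and $J'$.
- In all parts in parallel, for the model given by $J'$:
  - construct $\mathcal Z$, $U$ and the factorization of $\Phi$;
  - apply $(I-U)^{-1/2}$ by Step 7;
  - apply the other factors of (3) and the local map of Step 1.
- Apply $M_{\mathcal R}$ by Lemma 3.
- Convert each round into three tree transformations by Lemma 1.

---

### B. Complexity of the exact cascade

Each tree has $O(n)$ coefficients. Corollary 7(b) therefore gives an exact square root of any bounded-degree model, in product form, with $O(n^{3/2})$ coefficients. On an expander, symbolic Cholesky factorization produces $\Omega(n^2)$ entries in every ordering, because the treewidth is linear in $n$.

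These counts are in exact real arithmetic. Krylov bases and polynomial interpolation can be badly conditioned, and we claim no bound on the size of the coefficients or on the precision needed.

## V. Lower Bounds and Discussion

A single tree transformation can carry information across the whole graph, so the usual communication bounds do not apply directly. The obstruction we use is that a tree has no cycles: the determinant of a cascade cannot detect a sign change around a loop.

### A. Rings and tori

**Theorem 8.** Let $G$ be the Cartesian product of a cycle of length $N\ge16$ with a connected graph on $k\ge1$ nodes. There is a model $\Sigma$ whose graph is exactly $G$ such that every cascade $\widetilde\Sigma$ of $l\le N/16$ trees of $G$ satisfies

$$\mathrm{KL}(\Sigma\|\widetilde\Sigma)\ge k/10 .$$

*Proof.* Take independent standard normal variables $W_0,\dots,W_{N-1}$, and extend them by $W_{t+N}=-W_t$. Set

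$$X_t=\tfrac12(W_t+W_{t-1}+\dots+W_{t-N+1}).$$

This sequence is stationary, with $X_{t+N}=-X_t$ and $X_t-X_{t-1}=W_t$. The precision matrix of $(X_0,\dots,X_{N-1})$ has quadratic form

$$(x_0+x_{N-1})^2+\sum_{t=1}^{N-1}(x_t-x_{t-1})^2.\tag{7}$$

Its determinant is 4, since the map from $X$ to $W$ has determinant 2. For now, let $\Sigma$ consist of independent copies of this model on the $k$ rings of $G$. Thus $n=Nk$ and $\log\det\Sigma=-k\log4$.

We may assume $l\ge1$. Put $p=2l$. Knowing $X_{t-1},\dots,X_{t-p}$ is equivalent to knowing $W_{t-1},\dots,W_{t-p+1}$ and the sum $W_{t-p}+\dots+W_{t-N}$. This sum has $N-p+1$ independent terms, one of which is $-W_t$. Hence

$$\sigma^2:=\operatorname{Var}(X_t\mid X_{t-1},\dots,X_{t-p})=1-\frac1{N-p+1},\qquad\log\sigma^2\ge-\frac1{N-p}.$$

Write $\widetilde\Sigma^{-1}=Q^TQ$ with $Q=Q_l\cdots Q_1$ and $Q_i=C_i^{-1}$. Consider the cover of $G$ in which the cycle has length $mN$. Lift each $Q_i$ by copying its node and edge entries, and let $\widehat Q$ be the product of the lifts. A forest lifts to $m$ disjoint copies of itself, so

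$$\det\widehat Q=(\det Q)^m .$$

A row of $\widehat Q$ at cycle position $t$ involves only positions $t-l,\dots,t+l$. Since $2l+1\le N$, it is a copy of the corresponding row of $Q$.

Let $(X'_t)$ be the stationary Gaussian Markov sequence of order $p$ in which any $p+1$ consecutive terms have the same law as for $(X_t)$. On each ring of the cover, place an independent copy of

$$(-1)^{\lfloor t/N\rfloor}X'_t,\qquad 0\le t<mN,$$

and call the resulting covariance $\widehat\Sigma$. Every window of $p+1$ positions that does not wrap around has the same law as its image in $G$. Only $2lk$ rows of $\widehat Q$ have windows that wrap around. Consequently, up to errors bounded independently of $m$,

$$\operatorname{tr}(\widehat Q\widehat\Sigma\widehat Q^T)\approx m\operatorname{tr}(Q\Sigma Q^T),\qquad\log\det\widehat\Sigma\approx mn\log\sigma^2 .$$

Every positive definite matrix $A$ of order $mn$ satisfies $\operatorname{tr}A-\log\det A\ge mn$. Apply this to $\widehat Q\widehat\Sigma\widehat Q^T$, divide by $m$, and let $m\to\infty$. We obtain

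$$\operatorname{tr}(Q\Sigma Q^T)-2\log\det Q-n\ge n\log\sigma^2 .$$

The left side equals $2\,\mathrm{KL}(\Sigma\|\widetilde\Sigma)+\log\det\Sigma$. Since $p\le N/8$,

$$2\,\mathrm{KL}(\Sigma\|\widetilde\Sigma)\ge k\Big(\log4-\frac N{N-p}\Big)\ge k\Big(\log4-\frac87\Big)>0.24\,k.\tag{8}$$

Finally, put sufficiently small nonzero couplings on the other edges of $G$. If the theorem failed for arbitrarily small couplings, there would be models $\Sigma_j\to\Sigma$ and cascades with $\mathrm{KL}(\Sigma_j\|\widetilde\Sigma_j)<k/10$. The $\widetilde\Sigma_j$ would lie in a compact set of positive definite matrices. Then $\limsup_j\mathrm{KL}(\Sigma\|\widetilde\Sigma_j)\le k/10$, contradicting (8). ∎

### B. Graphs of small diameter

**Theorem 9.** For every $N=2^h\ge8$ there is a graph $G$ with $n=\Theta(N^2\log N)$ nodes, degree at most 3 and diameter at most $2\log_2n$, and a model $\Sigma$ whose graph is exactly $G$, such that $\tau_G(\Sigma)\ge N/16$.

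*Proof.* See Appendix B. ∎

**Corollary 10.** Let $d\ge3$, let $n$ be large, and let $2\log_2n\le D\le n$. Consider all models on connected graphs with at most $n$ nodes, degree at most $d$ and diameter at most $D$. The largest value of $\tau_G(\Sigma)$ among them is

$$\Omega\big(\sqrt{n/\log n}+D\big)\quad\text{and}\quad O\big(\sqrt n\log n+D\big).$$

*Proof.* The upper bound is Theorem 6. The lower bound follows from Theorem 9 and from Theorem 8 applied to one ring of length $D$. ∎

**Remark:** Theorem 9 concerns exact representation only. Both lower bounds require the trees to lie in $G$, so they do not show that Corollary 7(b) is optimal.

## VI. Conclusion

For Gaussian models of bounded degree, the worst-case length of an exact cascade of trees of the model's own graph is $\sqrt n+D$, up to logarithmic factors. The construction needs no hidden variables and applies whether or not belief propagation converges. On a torus, a cascade that is shorter by a logarithmic factor can leave a divergence of order $\sqrt n$.

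We have not determined the remaining logarithmic factors, the behavior for growing degree, or the optimal length when edges are unrestricted. For applications, the main question is whether a comparably short cascade can be numerically stable.

## Appendix A: Proof of Lemma 4

Put $\ell=\beta^{-1}\log N$. We use two published theorems.

- **Leighton and Rao [16].** In an $N$-node graph of bounded degree and expansion at least $\beta$, any family of disjoint pairs of nodes can be joined by paths of length $O(\ell)$, with each edge on $O(\ell)$ paths.
- **Leighton, Maggs and Rao [17].** In any network, suppose packets are assigned walks that repeat no edge, each walk has length at most $\ell'$, and each edge lies on at most $\ell'$ walks. Then the packets can be delivered in $O(\ell')$ steps, with at most one packet crossing each edge per step. Each packet under way waits in the queue of the edge it crossed last, and each queue holds at most $c_0$ packets, for an absolute constant $c_0$.

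For bounded $N$, use Lemma 2(b). Otherwise put all nodes on a line and cut it into *groups* with between $2c_0+3$ and $2(2c_0+3)$ nodes.

Every permutation is a product of two involutions. By greedy coloring, the transpositions of an involution split into $O(1)$ batches, in each of which every group meets at most one transposition. It suffices to implement one batch $\{(u_i\,v_i)\}$.

Join each $u_i$ to $v_i$ by the first theorem. Record the sequence of groups visited, and erase its loops. Each sequence has length $O(\ell)$, and consecutive groups in it are joined by an edge. Each group occurs in $O(\ell)$ sequences, since it is incident to $O(1)$ edges.

Build an auxiliary network with a hub $o$, one node for each group $g$, and directed edges $o\to g$ and $g\to o$. A packet with sequence $g_0,\dots,g_j$ is assigned the walk

$$o\to g_0\to o\to g_1\to\cdots\to o\to g_j .$$

This walk repeats no edge, so the second theorem gives a schedule of length $O(\ell)$. Say that a packet belongs to $g_0$ before it starts, and afterwards to the group incident to the edge it crossed last. At any time, at most $2c_0+1$ packets belong to a group. In one step, at most one packet enters each group.

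Now simulate the schedule in the original graph. Packet $i$ is the value initially at $u_i$, and the nodes $v_i$ are left untouched. At the start of each step, every group has a node that holds no packet and is not one of the $v_i$. Swap the entering packet with the value at that node. These swaps are disjoint and have bounded length, so each step costs $O(1)$ by Lemma 2(a).

We obtain a permutation $\Pi$ of cost $O(\ell)$ that fixes every $v_i$ and carries the value at $u_i$ into the group of $v_i$. Swap each delivered value with the value at $v_i$, at cost $O(1)$, and then apply $\Pi^{-1}$. The net effect is exactly the batch of transpositions. ∎

## Appendix B: Proof of Theorem 9

*The model.* Let $k$ be the power of two with $Nh\le k<2Nh$. Take a complete binary tree with $Nk$ leaves. Call its $N$ subtrees at depth $h$ the *columns*, numbered $0,\dots,N-1$ from left to right. Join the $a$th leaf of each column to the $a$th leaf of the next column, cyclically. This creates $k$ rings. The resulting graph $G$ has $n=2Nk-1$ nodes, degree at most 3 and diameter at most $2\log_2n$.

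Let $J$ have the form (7) on each ring, diagonal entry 1 at each internal node, and entry $\eta$ on each tree edge. For small $\eta>0$, $J$ is positive definite and its graph is $G$.

*Two sign changes.* For a matrix $A$ supported on the nodes and edges of $G$, define $A^{(1)}$ and $A^{(2)}$ by negating the entries on the following edge sets.

- $\mathcal F_1$ consists of the ring edges between columns $N-1$ and $0$.
- $\mathcal F_2$ consists of the ring edges between columns $N/2-1$ and $N/2$, together with the edge from the root to its left child.

Together these are all the edges leaving the left subtree. If $S$ is the diagonal matrix equal to $-1$ on that subtree and $1$ elsewhere, then $A^{(2)}=SA^{(1)}S$.

Let $\mathcal K$ be the space of vectors that vanish on internal nodes, are constant on each ring, and take opposite values on sibling leaves. It has dimension $k/2$. On each ring, $J^{(1)}$ is the cycle Laplacian, and the contributions of sibling leaves cancel at their parent. Hence, for $f\in\mathcal K$, the vectors $f_1=f$ and $f_2=Sf$ satisfy

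$$J^{(i)}f_i=0,\qquad i=1,2.\tag{9}$$

Suppose that $J^{-1}$ is a cascade of $l\le N/8$ trees of $G$. Write $J=A_{2l}\cdots A_1$, where the factors are the $Q_j$ and their transposes. Put $P_i=A_{2l}^{(i)}\cdots A_1^{(i)}$. Every factor remains triangular in some order with nonzero diagonal, so $P_i$ is invertible. Also,

$$P_2f_2=SP_1f .\tag{10}$$

*Confining the effect of a sign change.* Let $\mathcal S_t^i$ consist of the nodes all of whose descendant leaves lie in the $2t$ columns nearest to the ring edges of $\mathcal F_i$, with $t$ columns on each side. A leaf counts as its own descendant. Define

$$e_t^i=A_t^{(i)}\cdots A_1^{(i)}f_i-A_t\cdots A_1f_i,\qquad e_0^i=0 .$$

Then $e_t^i$ equals $A_te_{t-1}^i$ plus a vector supported on the endpoints of $\mathcal F_i$.

Suppose $e_{t-1}^i$ is supported in $\mathcal S_{t-1}^i$, where $t\le2l$. That set is a union of at most $2(h-1)$ maximal subtrees, one on each side for each nonzero binary digit of $t-1$. Outside $\mathcal S_t^i$, the vector $e_t^i$ can be nonzero only at the parents of these subtrees, at the root, or at the root's left child. Require it to vanish at these nodes. This imposes at most $2h$ linear conditions on $f$.

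Imposing these conditions for $i=1,2$ and $1\le t\le2l$ gives at most $8lh$ conditions in total. For any $f\in\mathcal K$ satisfying them, induction shows that $e_{2l}^i=P_if_i-Jf_i$ is supported in $\mathcal S_{2l}^i$.

By (9), $Jf_i=(J-J^{(i)})f_i$. This vector is supported in $\mathcal S_1^i$, because $f_i$ vanishes on internal nodes. Hence $P_if_i$ is supported in $\mathcal S_{2l}^i$.

Since $2l\le N/4$, the sets $\mathcal S_{2l}^1$ and $\mathcal S_{2l}^2$ are disjoint. By (10), $P_1f_1$ and $P_2f_2$ have the same support, so both vanish. Since $P_1$ is invertible, $f=0$.

Thus at most $8lh$ linear conditions annihilate a space of dimension $k/2$, and

$$l\ge\frac{k}{16h}\ge\frac N{16}.$$

If instead $l>N/8$, the bound is immediate. ∎
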